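# Wagner–Whitin Polyhedra with Lower Bounds, or with Startups and Capacities, Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-level mixing inequalities of Constantino, Miller and Van Vyve were motivated by two Wagner–Whitin lot-sizing models. One has a constant lower bound $L$ and a constant capacity $C$. The other has a constant capacity and startups. We prove that both convex hulls are universal, the first for every fixed rational $0<L<C$. Given $m$ rational points in $\mathbb{R}^r$, we build an instance with $O(mr)$ periods in which their convex hull reappears as a section, as an interval of the face lattice, and in the stock coefficients of the facets. A strongly polynomial separation algorithm for either model would therefore give a strongly polynomial algorithm for linear programming.

We also prove a positive result for the first model, with general integer set-up variables and no initial stock. If the set-up costs are nonnegative and non-increasing, an explicit linear program in the original variables solves the problem, whether or not $L$ divides $C$. Its constraints can be separated in $O(n^2\log n)$ time. A single increase in the sequence of set-up costs is enough to expose the universal faces.

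## 1 Introduction

Our main object is the mixed integer set $X^{LB}$:

$$s_k\ge L\sum_{i=t+1}^{k}y_i-\sum_{i=t+1}^{k}d_i,\qquad 0\le t\le k\le n,\tag{1}$$

$$s_k\ge \sum_{i=k+1}^{t}d_i-C\sum_{i=k+1}^{t}y_i,\qquad 0\le k\le t\le n,\tag{2}$$

$$s_0=0,\quad y\in\mathbb{Z}^n_+,\tag{3}$$

where $d_i\ge0$, $0<L\le C$, and all data are rational.

The mixing procedure of Günlük and Pochet [2001] combines mixed integer rounding (MIR) inequalities that share a continuous variable. Without lower bounds, it is enough to mix the rows (2) for each $k$ separately. The resulting single-stock hulls intersect in the hull of the whole model (Pochet and Wolsey [1994]).

With lower bounds, the rows for a fixed $k$ have two different coefficients. Constantino, Miller and Van Vyve [2010] treated divisible coefficients by mixing twice. For large $C$ they obtained the hull of each single-stock set, with $O(n\log n)$ separation. They also gave a three-period instance in which the intersection of these hulls has a fractional extreme point. This leaves open which inequalities link different stocks, and whether they too have a simple form and a combinatorial separation algorithm.

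We show that these inequalities are as complicated as those of arbitrary polytopes. Fix any $0<L<C$. Every rational polytope occurs as an affine section of some $\mathrm{conv}(X^{LB})$, and its face lattice occurs as an interval in the face lattice of that hull. If the polytope is full-dimensional, each of its facet normals occurs among the stock coefficients of a facet, up to scaling and an additive constant (Theorem 13). The construction is strongly polynomial, so separation is at least as hard as general linear programming (Corollary 14). The same results hold for the startup model below.

Universality theorems are known for other problems. Billera and Sarangarajan [1996] proved one for traveling salesman polytopes, De Loera and Onn [2006] for three-way transportation polytopes, and Průša and Werner [2015] for local marginal polytopes. The geometric step in Section 3 is related to the Lawrence construction (see Ziegler [1995]). Our contribution is to realize that geometry with a single item and Wagner–Whitin costs.

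### Lot Sizing with Lower Bounds

The set $X^{LB}$ comes from the constraints

$$s_{t-1}+x_t=d_t+s_t,\qquad Ly_t\le x_t\le Cy_t,\qquad s_t\ge 0,\qquad 1\le t\le n,$$

together with (3). After $x$ is eliminated, a linear cost takes the form $\sum_k h_ks_k+\sum_t f_ty_t$ plus a constant. It is a Wagner–Whitin cost if $h\ge0$, and the problem is then equivalent to minimizing over $X^{LB}$ (Van Vyve [2003]). Valid inequalities for large $C$ were given by Constantino [1998]. For binary $y$, optimization is polynomial by dynamic programming (Koca et al. [2014], Papadopoulos [2026]). Our universality theorem holds for binary $y$ as well.

For $f_1\ge\dots\ge f_n\ge0$ and general integer $y$, we give a tight linear program in the variables $(s,y)$ (Theorem 4). It uses one level of mixing and needs no divisibility. The closest earlier result is that of Pochet and Wolsey [2010], who use non-increasing set-up costs to treat non-decreasing capacities without lower bounds.

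### Lot Sizing with Startups

The second application of Constantino, Miller and Van Vyve has a capacity $C$ and startup variables $w_t$. Its Wagner–Whitin set $X^{SU}$ is defined by (2), $s_0=0$, $y_0=0$ and

$$y_t-y_{t-1}\le w_t\le y_t,\qquad y_t,w_t\in\{0,1\},\qquad 1\le t\le n.\tag{4}$$

Pochet and Wolsey [1994] described the hull with capacities alone and with startups alone. Constantino [1996] gave cutting planes for the combination. We show that the combination is universal, using a positive startup cost in only one period.

Section 2 proves the positive result. Section 3 gives a criterion for universality, which Sections 4 and 5 verify for the two models. Section 6 states the main theorem and its consequences, and Section 7 lists open questions.

## 2 Mixing Inequalities for Non-increasing Set-up Costs

Write $D_k=d_1+\dots+d_k$ and $Y_k=y_1+\dots+y_k$. For integers $j$, let $\varphi(j)=Lj$ if $j\ge0$ and $\varphi(j)=Cj$ if $j\le0$. For $y\in\mathbb{Z}_+^n$ define

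$$\sigma_y(j)=\max_{0\le t\le n}\{D_t+\varphi(j-Y_t)\}.\tag{5}$$

**Lemma 1** *The smallest value of $s_k$ allowed by (1)–(2) is $s_k(y)=\sigma_y(Y_k)-D_k$. The vector $y$ occurs in $X^{LB}$ if and only if $\sigma_y(0)=0$, that is, $CY_t\ge D_t$ for all $t$. Moreover $L\le\sigma_y(j)-\sigma_y(j-1)\le C$ for all $j$.*

**Proof:** Both (1) and (2) read $s_k+D_k\ge D_t+\varphi(Y_k-Y_t)$. This gives the first claim, and $k=0$ gives the second. Each function of $j$ in (5) has increments in $[L,C]$, and hence so does their maximum. □

Thus $\sigma_y(j)$ is the total size of the first $j$ batches in the stock-minimal plan. We call a feasible $y$ *prompt* if

$$\sigma_y(Y_k-1)\le D_k,\qquad 1\le k\le n.$$

In a prompt plan, the stock at the end of each period comes entirely from the most recent batch. Let $X^{P}$ be the set of points of $X^{LB}$ with prompt $y$.

**Lemma 2** *If $h\ge0$ and $f_1\ge\dots\ge f_n\ge0$, then for each point of $X^{LB}$ there is a point of $X^P$ of no greater cost.*

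**Proof:** Let $y$ be feasible and write $\sigma=\sigma_y$. Define $y'$ by

$$Y'_k=\min\{j\ge0:\sigma(j)\ge D_k\}.$$

Then $Y'_0=0$, $Y'$ is non-decreasing, and $Y'\le Y$. By Lemma 1,

$$\sigma(j)\ge\sigma(Y'_t)+\varphi(j-Y'_t)\ge D_t+\varphi(j-Y'_t)$$

for all $j$ and $t$, so $\sigma_{y'}\le\sigma$. It follows that $y'$ is feasible and that $s(y')\le s(y)$.

We also have $\sigma_{y'}(Y'_k-1)\le\sigma(Y'_k-1)<D_k$, where we use $\sigma(-1)<0$ if $Y'_k=0$. So $y'$ is prompt. Finally, with $f_{n+1}=0$, the set-up cost is $\sum_k(f_k-f_{k+1})Y_k$, and it does not increase. □

For $1\le k\le n$ and $0\le t\le n$, let $\kappa_{kt}$ be the largest integer with $\varphi(\kappa_{kt})\le D_k-D_t$, and put

$$\gamma_{kt}=\varphi(\kappa_{kt}+1)-(D_k-D_t)>0,\qquad z_{kt}=Y_k-Y_t-\kappa_{kt}.$$

For real $y$ define

$$\Phi_k(y)=\int_0^\infty\max\big(\{0\}\cup\{z_{kt}:\gamma_{kt}>a\}\big)\,da.$$

**Lemma 3** *A feasible $y$ is prompt if and only if $z_{kt}\le1$ for all $k,t$. In that case $s_k(y)=\Phi_k(y)$.*

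**Proof:** Promptness means that $\varphi(Y_k-Y_t-1)\le D_k-D_t$ for all $k,t$, which is $z_{kt}\le1$. Row $(k,t)$ of (1)–(2) has right-hand side $\gamma_{kt}$ if $z_{kt}=1$, and a nonpositive right-hand side if $z_{kt}\le0$. Hence $s_k(y)$ and $\Phi_k(y)$ both equal $\max(\{0\}\cup\{\gamma_{kt}:z_{kt}=1\})$. □

We can now mix the rows (1) and (2) together, although their coefficients differ. Consider the system

$$y\ge0,\qquad Y_t\ge\lceil D_t/C\rceil,\qquad z_{kt}\le1\qquad\text{for all }k,t,\tag{6}$$

$$s_k\ge\sum_{i=1}^{p}(\gamma_{kt_i}-\gamma_{kt_{i-1}})\,z_{kt_i}.\tag{7}$$

Inequality (7) is imposed for each $k$ and each sequence of $p\ge0$ distinct indices with $\gamma_{kt_1}\le\dots\le\gamma_{kt_p}$. We use the convention $\gamma_{kt_0}=0$.

**Theorem 4** *For all $0<L\le C$, the system (6)–(7) describes $\mathrm{conv}(X^P)$ and can be separated in $O(n^2\log n)$ time. If $h\ge0$ and $f_1\ge\dots\ge f_n\ge0$, every optimal extreme point of (6)–(7) is optimal over $X^{LB}$.*

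**Proof:** The right-hand side of (7) is at most $\Phi_k(y)$. To attain $\Phi_k(y)$, scan the indices by decreasing $\gamma_{kt}$ and keep those at which $z_{kt}$ reaches a new positive maximum. This gives the separation algorithm and shows that (7) is equivalent to $s_k\ge\Phi_k(y)$. By Lemmas 1 and 3, the system is valid for $X^P$.

For the converse we use threshold rounding (Bertsimas et al. [1999]; see Yu and Küçükyavuz [2025] for the related discrete convexity of mixing sets). Let $(s,y)$ satisfy (6)–(7). Let $U$ be uniform on $[0,1)$ and put $Y^U_t=\lfloor Y_t+U\rfloor$. This defines a random integer vector $y^U$ with finitely many values and mean $y$.

Each constraint in (6) bounds a difference $Y_k-Y_t$ by an integer, so it is preserved by the rounding. Thus $y^U$ is feasible and prompt. The integrand of $\Phi_k$ equals

$$Y_k-\min\big(\{Y_k\}\cup\{Y_t+\kappa_{kt}:\gamma_{kt}>a\}\big).$$

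Rounding commutes with minima and with integer shifts, and it preserves means. Hence the mean of $s_k(y^U)=\Phi_k(y^U)$ is $\Phi_k(y)\le s_k$, and $(s,y)\in\mathrm{conv}(X^P)$. The last statement follows from Lemma 2. □

**Example 1** Take $L=1$, $C\ge5.1$ and $d=(0.8,2.6,1.7)$. This is the counterexample of Constantino, Miller and Van Vyve. For $k=1$, the indices $t=0,2,3$ give $\gamma_{1t}=0.2,\,2.6,\,4.3$. The system contains $y_1\le1$ and

$$s_1\ge0.2y_1+2.4(1-y_2)+1.7(1-y_2-y_3).$$

The feasible plan $y=(2,0,1)$, with $s_1=2.6$, violates both. So (6)–(7) is not valid for all of $X^{LB}$. □

## 3 Embedding a Polytope

We now turn to arbitrary set-up costs. Let $u_1,\dots,u_m\in\mathbb{Q}^r$, with $r\ge1$, and let $Q$ be their convex hull. Let $X$ be $X^{LB}$, its restriction to binary $y$, or $X^{SU}$. As the data are rational, $P=\mathrm{conv}(X)$ is a polyhedron.

We say that $P$ *reproduces* $Q$ if the following hold.

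- **(a)** There is an injective affine map $\iota$ such that, for $q\in\mathbb{R}^r$, we have $\iota(q)\in P$ if and only if $q\in Q$.
- **(b)** $P$ has faces $F\subset G$ such that the faces between them form a lattice isomorphic to the face lattice of $Q$.
- **(c)** If $Q$ is full-dimensional, there are periods $k_1,\dots,k_r$ with the following property. For each facet $a\cdot u\le b$ of $Q$, some facet-defining inequality of $P$, written with $\ge$, has coefficient $\bar\alpha+\lambda a_j$ on $s_{k_j}$ for $1\le j\le r$. Here $\bar\alpha$ and $\lambda>0$ do not depend on $j$.

These properties are unaffected by translating $Q$ or scaling it by a positive factor. Let $\nu=\max\{1,\max_{i,j}|u_{ij}|\}$ and replace each $u_{ij}$ by

$$\frac{2(r+1-j)+u_{ij}/\nu}{6r(r+1)}.\tag{8}$$

We then have $1/(3r)\ge u_{i1}\ge\dots\ge u_{ir}\ge0$. Put $g_0(u)=(1-\sum_ju_j)/2$, $g_{i0}=g_0(u_i)$, and $g_{ij}=u_{ij}$ for $j\ge1$. Then

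$$1\ge g_{i0}\ge g_{i1}\ge\dots\ge g_{ir}\ge0,\qquad 1-g_{i0}=\sum_{j=0}^rg_{ij}.\tag{9}$$

We will use objectives in which each stock has coefficient 1 or 0. We call these stocks *weighted* and *free*, respectively. Suppose the weighted stocks include those of distinct periods $k_*,k_0,\dots,k_r$. Given $\varepsilon>0$, let $v(u)$ be the vector with entries

$$s_{k_*}=\varepsilon(1-g_0(u)),\qquad s_{k_0}=-\varepsilon g_0(u),\qquad s_{k_j}=-\varepsilon u_j\quad(1\le j\le r),\tag{10}$$

and all other entries zero.

**Proposition 5** *Suppose such an objective $c$ has minimizers $p_i^1,p_i^2,p_i^3,p_i^4$ over $X$, for $1\le i\le m$, such that*

1. *every minimizer agrees with one of them outside the free stocks;*
2. *the $y$-parts of the $3m$ points $p_i^1,p_i^2,p_i^3$ are linearly independent;*
3. *$p_i^4=p_i^1+p_i^2-p_i^3+v(u_i)$ for all $i$.*

*Then $P$ reproduces $Q$. The face $G$ is the optimal face of $c$, and*

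$$\iota(q)=\frac1{2m}\Big(v(q)+\sum_{i=1}^m(p_i^1+p_i^2)\Big).$$

**Proof:** Let $A$ be the affine hull of the $3m$ points in condition 2. Let $E$ be the span of the free stock directions. The rule $(1,u)\mapsto v(u)$ extends to a linear map on $\mathbb{R}^{r+1}$. This map is injective, because $s_{k_*}-s_{k_0}=\varepsilon$ and $s_{k_j}=-\varepsilon u_j$ in (10). Call its image $V$.

Each point of $A+E+V$ has a unique decomposition. Its $y$-part determines the component in $A$, and the vectors of $E$ and $V$ have disjoint supports. Reading off the component in $V$ therefore defines an affine map

$$\pi:A+E+V\to\mathbb{R}^{r+1}.$$

It sends $p_i^1,p_i^2,p_i^3$ to $0$ and $p_i^4$ to $(1,u_i)$. By condition 1, $G\subseteq A+E+V$, and $\pi(G)$ is the pyramid with apex $0$ and base $\{1\}\times Q$.

(a) If $q=\sum_i\lambda_iu_i$ is a convex combination, then

$$\iota(q)=\frac1{2m}\sum_i\Big((1-\lambda_i)(p_i^1+p_i^2)+\lambda_i(p_i^3+p_i^4)\Big)\in P.$$

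Conversely, suppose $\iota(q)\in P$. The entries of $v(q)$ sum to zero, so $\iota(q)$ has optimal cost and lies in $G$. Then $\pi(\iota(q))=(1,q)/(2m)$ lies in the pyramid, so $q\in Q$.

(b) The set $F=G\cap\pi^{-1}(0)$ is a face of $G$. Free stocks can be increased at will, so the affine hull of $F$ is $A+E$. Hence any affine function that vanishes on $F$ is, on $A+E+V$, a linear function of $\pi$. The faces between $F$ and $G$ are therefore the preimages of the faces of the pyramid that contain its apex. These form a copy of the face lattice of $Q$.

(c) Let $H$ be the face between $F$ and $G$ that corresponds to the facet $a\cdot u\le b$. Some facet of $P$ contains $H$ but not $G$. Let $\alpha$ be its coefficient vector, and write $\alpha_*,\alpha_0,\dots,\alpha_r$ for the entries on $s_{k_*},s_{k_0},\dots,s_{k_r}$.

The slack of this facet is zero on $F$ and equals $\alpha\cdot v(u_i)$ at $p_i^4$. So the affine function $\alpha\cdot v(u)$ is nonnegative on $Q$, vanishes on the given facet of $Q$, and is not identically zero. It must equal $\varepsilon\lambda(b-a\cdot u)$ for some $\lambda>0$. Comparing the coefficients of $u_j$ gives $\alpha_j=(\alpha_*+\alpha_0)/2+\lambda a_j$. □

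## 4 A Face of the Model with Lower Bounds

Scale the model so that $L=1$, and assume $C>1$.

We divide the horizon into blocks, each with demand close to 1, and arrange that optimal plans have one set-up per block. A late set-up requires a small surplus. Since every batch has size at least 1, that surplus persists in all later blocks.

For each point $u_i$ there will be four optimal plans, obtained by combining one of two initial surpluses with one of two continuations. The $y$-variables record each of these two choices but not how they are paired. The pairing appears only in the stocks, through $v(u_i)$.

### 4.1 The Instance

Set

$$\mu=r+2,\quad K=2\mu,\quad T=(m+1)K,\quad N=r+4,\quad \varepsilon=\min\Big\{\frac1{4TN^3},\frac{C-1}{T}\Big\}.$$

For $0\le j\le r$, put $b_{ij}=Ki-g_{ij}$ for $1\le i\le m$, and $b_{m+1,j}=T$. The $2m$ numbers $Ki-1$ and $Ki$, for $1\le i\le m$, are the *source heights*.

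There are $N$ blocks, in the order $I,S,Z,B_0,\dots,B_r$. They are numbered $0,\dots,N-1$. Each period $t$ has a block number $\beta(t)$, a *height* $\theta(t)\in[0,T]$, and a *reward* $\rho_t$. Within a block, periods are ordered by height. We write $[\cdot]$ for the indicator of a condition.

| Block | Periods | Height | Reward |
|---|---|---|---|
| $I$ | period 1 | $0$ | $0$ |
| $S$ | one for each source height $\tau$ | $\tau$ | $3\tau$ |
| $Z$ | two periods, $e$ and $e+1$ | $0$ and $0$ | $0$ and $-\mu$ |
| $B_0$ | one for each $i=1,\dots,m+1$ | $b_{i0}$ | $((r+1)K-r\mu)i+\mu[i=m+1]$ |
| $B_j$, $j\ge1$ | one for each $i=1,\dots,m+1$ | $b_{ij}$ | $\mu i$ |

The demands are defined by

$$D_{t-1}=\beta(t)+\varepsilon\theta(t)\quad(1\le t\le n),\qquad D_n=N.\tag{11}$$

They are nonnegative because $\varepsilon T<1$. Note that $d_e=0$ and $d_{e+1}\ge1$.

For a block $B\ne I$, let $k(B)$ be the period just before it. The weighted stocks are $s_e$ and all the $s_{k(B)}$. We take $k_*=e$ and $k_j=k(B_j)$. The set-up costs are

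$$f_t=\tfrac12+[t=e+1]-\varepsilon\big(\rho_t+NT\beta(t)\big).\tag{12}$$

All rewards have absolute value at most $NT$. The last term of (12) therefore has absolute value at most $\varepsilon TN^2\le\delta$, where $\delta=1/(4N)$.

**Observation 6** *All $f_t$ are positive, and $f_t\ge f_{t+1}$ for every $t<n$ other than $e$.*

Indeed, rewards increase within each block other than $Z$, and the first reward of each block is nonnegative. The term $NT\beta(t)$ covers the transitions between blocks.

For a block $B\ne I$ with number $\beta$, put

$$V(B)=s_{k(B)}+D_{k(B)}-\beta\ge0.$$

After adding a constant, the objective is

$$c=s_e+\sum_{B\ne I}V(B)+\sum_tf_ty_t.$$

### 4.2 The Optimal Plans

Call a plan *regular* if the $y$-variables of each block sum to 1.

**Lemma 7** *Every point of $X^{LB}$ whose plan is not regular has $c>N/2+1$.*

**Proof:** Charge to each block its set-up costs and its term $V(B)$, if it has one. Charge $s_e$ to $Z$.

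Block $I$ must contain a set-up, since $s_0=0$ and $d_1>0$. If another block $B$ has no set-up, then (2) and (11) give $V(B)\ge1$. Hence a block other than $Z$ is charged at least $\frac12-\delta$ if it has exactly one set-up, and at least $1-2\delta$ otherwise.

For $Z$, (1) gives $s_e\ge y_e$, so the charge is at least $(\frac32-\delta)(y_e+y_{e+1})$. If $Z$ has no set-up, then $V(Z)\ge1$ and $s_e\ge d_{e+1}\ge1$. Thus $Z$ is charged at least $\frac32-\delta$ if it has exactly one set-up, and at least 2 otherwise.

A plan that is not regular therefore costs at least $N/2+1+\frac12-(N+1)\delta$, which exceeds $N/2+1$. □

**Lemma 8** *A regular plan $y$, with set-ups at heights $\theta_0,\dots,\theta_{N-1}$, is feasible and satisfies*

$$\sigma_y(\beta)=\beta+\varepsilon\max\{\theta_0,\dots,\theta_\beta\},\qquad0\le\beta<N.$$

**Proof:** Put $\theta_N=0$. Among the indices $t$ with $Y_t=i$, the largest $D_t$ is $i+\varepsilon\theta_i$. For $i\le\beta$, the corresponding term of (5) is $\beta+\varepsilon\theta_i$. For $i>\beta$, it is at most $\beta+\varepsilon T-(C-1)\le\beta$. This proves the formula. It gives $\sigma_y(0)=0$, so the plan is feasible. □

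A regular plan is specified by a source height $\tau$, the value $\zeta=y_{e+1}$, and the indices $\ell_0,\dots,\ell_r$ of its set-ups in $B_0,\dots,B_r$. Put

$$W_j=\max\{\tau,b_{\ell_00},\dots,b_{\ell_jj}\}.$$

By Lemmas 1 and 8, the minimal weighted stocks satisfy

$$V(S)=V(Z)=\varepsilon\tau,\qquad V(B_j)=\varepsilon W_j,\qquad s_e=(1-\zeta)(1+\varepsilon W_0)+\zeta\varepsilon\tau.\tag{13}$$

**Lemma 9** *Suppose $\ell_0=\dots=\ell_r=\ell\le m$. Then*

$$W_0-\tau+\sum_{j=0}^r(W_j-K\ell)\ge0,\tag{14}$$

*with equality if and only if $\tau\in\{K\ell-1,K\ell\}$.*

**Proof:** If $\tau=K\ell$, every $W_j$ equals $K\ell$ and the expression is zero. If $\tau=K\ell-1$, then (9) gives $W_j=K\ell-g_{\ell j}$. The expression is then $1-g_{\ell0}-\sum_{j=0}^rg_{\ell j}=0$.

If $\tau\le K(\ell-1)$, the expression is at least $K-1-(r+1)>0$. If $\tau\ge K(\ell+1)-1$, every $W_j$ equals $\tau>K\ell$, and it is again positive. □

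We call the choice $\zeta=0$, $\ell_0=\dots=\ell_r=i\le m$ *route $i$*. We call the choice $\zeta=1$, $\ell_0=\dots=\ell_r=m+1$ the *top route*.

**Proposition 10** *A plan is optimal if and only if, for some $i$, it has $\tau\in\{Ki-1,Ki\}$ and follows either route $i$ or the top route.*

**Proof:** By (12) and (13), the least cost of a regular plan is $c_0+\varepsilon\Psi$, where

$$c_0=\frac N2+1-\varepsilon NT\,\frac{N(N-1)}2,\qquad\Psi=R+\sum_{j=0}^rR_j,$$

$$R=(1-\zeta)(W_0-\tau)+\mu\big(\zeta-[\ell_0=m+1]\big),$$

$$R_j=W_j-K\ell_0+\mu(\ell_0-\ell_j).\tag{15}$$

Since $W_j\ge K\max\{\ell_0,\ell_j\}-1$ and $K=2\mu$, we have

$$R_j\ge\mu|\ell_j-\ell_0|-1.\tag{16}$$

If $\zeta=[\ell_0=m+1]$, then $R\ge0$. Otherwise $R\ge\mu$. This is immediate when $\zeta=1$ and $\ell_0\le m$. When $\zeta=0$ and $\ell_0=m+1$, it follows from $W_0-\tau\ge K$.

Consequently $\Psi\ge\mu-(r+1)=1$ unless the plan follows some route $\ell$ or the top route. On the top route every $W_j$ equals $T$, and $\Psi=0$ for each $\tau$. On route $\ell$, $\Psi$ is the expression in (14).

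Thus the listed plans cost $c_0$, and all other regular plans cost more. As $c_0\le N/2+1$, Lemma 7 excludes the remaining plans. □

**Proposition 11** *For this instance $\mathrm{conv}(X^{LB})$ reproduces $Q$. The same holds when $y$ is restricted to be binary.*

**Proof:** All optimal plans are binary, so the two versions have the same minimizers. Give each optimal plan its minimal weighted stocks. Set every free stock to $D_n+n$, which is feasible for binary $y$. By (13), the four points for index $i$ are as follows.

| Point | $\tau$ | Route | $s_e$ | $V(B_j)$ |
|---|---|---|---|---|
| $p_i^1$ | $Ki$ | $i$ | $1+\varepsilon Ki$ | $\varepsilon Ki$ |
| $p_i^2$ | $Ki-1$ | top | $\varepsilon(Ki-1)$ | $\varepsilon T$ |
| $p_i^3$ | $Ki$ | top | $\varepsilon Ki$ | $\varepsilon T$ |
| $p_i^4$ | $Ki-1$ | $i$ | $1+\varepsilon(Ki-g_{i0})$ | $\varepsilon(Ki-g_{ij})$ |

We check the conditions of Proposition 5. Condition 1 follows from Proposition 10.

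For condition 2, consider the $3m$ points of the first three types. Among them, only $p_i^1$ has a set-up in the $i$th period of $B_0$, and only $p_i^2$ uses the source height $Ki-1$. The remaining points $p_i^3$ use distinct source heights. So their $y$-parts are linearly independent.

For condition 3, form $p_i^4-p_i^1-p_i^2+p_i^3$. Every coordinate that depends only on $\tau$, or only on the route, cancels. This includes all $y$-variables, $V(S)$, $V(Z)$ and the free stocks. The table leaves $\varepsilon(1-g_{i0})$ on $s_e$ and $-\varepsilon g_{ij}$ on $s_{k_j}$. This is $v(u_i)$. □

## 5 A Face of the Model with Startups

Scale $X^{SU}$ so that $C=1$. A required surplus now propagates backwards in time, so we reverse the order of the blocks that follow $I$. We keep $\mu,K,T,N,\delta$ and the numbers $b_{ij}$. We put $b_{00}=0$ and $\varepsilon=1/(4TN^3)$.

The blocks are $I,B_r,\dots,B_0,Z,S$, numbered $0,\dots,N-1$. Each $B_j$, and also $S$, begins with a *dummy* period of height 0 and set-up cost 1. The other periods are listed below. They have set-up cost $f_t=\frac12-\varepsilon\rho_t$.

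| Block | Periods | Height | Reward |
|---|---|---|---|
| $I$ | period 1 | $0$ | $0$ |
| $B_j$, $j\ge1$ | one for each $i=1,\dots,m+1$ | $b_{ij}$ | $\mu i$ |
| $B_0$ | one for each $i=1,\dots,m+1$ | $b_{i0}$ | $(r+1)(K-\mu)i$ |
| $Z$ | one for each $i=0,\dots,m$ | $b_{i0}$ | $\mu i+\mu(m+1)[i=0]$ |
| $S$ | one for each source height $\tau$ | $\tau$ | $2\tau$ |

The demands are defined by

$$D_{t-1}=\beta(t)-\tfrac12+\varepsilon\theta(t)\quad(2\le t\le n),\qquad D_n=N-\tfrac12.$$

Thus $d_1=\frac12$, and every block other than $I$ has total demand 1.

Let $e$ be the first period of $Z$. Then $e-1$ is the period of $B_0$ with index $m+1$. We give $w_e$ the cost $\varepsilon\mu(m+1)$ and all other startups the cost 0. The weighted stocks are the $s_{k(B)}$ with $B\ne I$. We take $k_*=k(Z)$ and $k_j=k(B_j)$.

**Proposition 12** *For this instance $\mathrm{conv}(X^{SU})$ reproduces $Q$.*

**Proof:** Call a plan regular if each block has exactly one set-up and no dummy period is used. Charge to each block its set-up costs and the stock just before it. Block $I$ always has one set-up. A block with no set-up, several set-ups, or a dummy set-up is charged at least $1-2\delta$. Every other block is charged at least $\frac12-\delta$. Hence a plan that is not regular costs more than $N/2$.

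A regular plan is feasible with $s_0=0$, because $\varepsilon T\le\frac12$. Let its heights be $\theta_0,\dots,\theta_{N-1}$ and put $\theta_N=0$. For $i\ge1$, the largest $D_t$ with $Y_t=i$ is $i-\frac12+\varepsilon\theta_i$. By (2), the minimal stock before block $\beta\ge1$ is therefore $\varepsilon\max_{i\ge\beta}\theta_i$.

Let $\tau$ be the source height, and let $\ell_*,\ell_0,\dots,\ell_r$ be the indices used in $Z,B_0,\dots,B_r$. The minimal stocks before $S$, $Z$ and $B_j$ are $\varepsilon\tau$, $\varepsilon W_*$ and $\varepsilon W_j$, where now

$$W_*=\max\{\tau,b_{\ell_*0}\},\qquad W_j=\max\{W_*,b_{\ell_00},\dots,b_{\ell_jj}\}.$$

The smallest feasible $w_e$ is $y_e-\chi$, where $\chi=[\ell_*=0\text{ and }\ell_0=m+1]$. With $R_j$ defined by (15), the least cost of the plan is $N/2+\varepsilon\Psi$, where

$$\Psi=(W_*-\tau)+R'_0+\sum_{j=1}^rR_j,\qquad R'_0=R_0+\mu(\ell_0-\ell_*)-\mu(m+1)\chi.$$

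The first term is nonnegative, and (16) still holds. If $\chi=1$, then $R'_0=0$. If $\chi=0$, then $W_0\ge K\max\{\ell_0,\ell_*\}-1$ gives $R'_0\ge\mu|\ell_0-\ell_*|-1$.

So $\Psi\ge1$ unless $\ell_0=\dots=\ell_r$ and one of the following holds.

- *Top route:* $\chi=1$. Then $W_*=\tau$, every $W_j$ equals $T$, and $\Psi=0$.
- *Route $\ell$:* $\ell_*=\ell_0=\ell$, so that $1\le\ell\le m$. Then $W_*=W_0$, the $W_j$ are those of Lemma 9, and $\Psi$ is the expression in (14).

The optimal plans are again those with $\tau\in\{Ki-1,Ki\}$ that follow route $i$ or the top route. In each minimizer $w_e=0$. A set-up in a period $t\ne e$ never follows a set-up in period $t-1$, so (4) forces $w_t=y_t$.

Define $p_i^1,\dots,p_i^4$ as in Proposition 11. Their stocks before $B_j$ are given by the last column of the table there. Their stocks before $Z$ are

$$\varepsilon Ki,\qquad\varepsilon(Ki-1),\qquad\varepsilon Ki,\qquad\varepsilon(Ki-g_{i0}).$$

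Every other coordinate depends only on $\tau$ or only on the route. This gives condition 3 of Proposition 5. Conditions 1 and 2 hold as before. □

The minimizers also satisfy $w_t\le1-y_{t-1}$. The result is therefore unchanged if these constraints are added to (4).

## 6 Facets and Separation

Both instances have $O(mr)$ periods. The demands, the points $p_i^1,p_i^2$ and the map $v$ are given by explicit formulas. Evaluating them takes a number of arithmetic operations and comparisons that is polynomial in $m$ and $r$, on numbers of polynomial size. Propositions 5, 11 and 12 therefore give the main result.

**Theorem 13** *Consider either $X^{LB}$ with fixed rational $0<L<C$ and with integer or binary $y$, or $X^{SU}$ with fixed rational $C>0$. Let $Q$ be the convex hull of $m$ given points of $\mathbb{Q}^r$. There is an instance with $O(mr)$ periods whose convex hull reproduces $Q$, in the sense of (a)–(c). The demands and the map $\iota$ can be computed in strongly polynomial time.*

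*For $X^{LB}$, the face $G$ is the optimal face of a Wagner–Whitin objective whose set-up costs are positive and increase only once.*

The equation $s_0=0$ defines a face of the model with variable initial stock. So $G$ is a face of that model too, and (a)–(c) hold there by the same proof.

De Loera, Haddock and Rademacher [2020] show that linear programming reduces in strongly polynomial time to the following problem: decide whether the origin lies in the convex hull of given rational points. By (a), this problem is answered by one membership test for the lot-sizing hull.

**Corollary 14** *For each model in Theorem 13, linear programming reduces in strongly polynomial time to testing membership in the convex hull. A strongly polynomial separation algorithm for any one of these models would give a strongly polynomial algorithm for linear programming.*

Complicated facets occur even when the data are small and the two coefficients are divisible.

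**Corollary 15** *For each $r\ge2$ there are instances of $X^{LB}$ with $C=2L$, and of $X^{SU}$, with $O(r^2)$ periods and integer data bounded by a polynomial in $r$, whose convex hull has a facet with the following properties.*

1. *It involves at least $r-1$ stock variables.*
2. *Every representation of it with integer coefficients has a coefficient of at least $2^{r-1}-1$.*

**Proof:** Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors. Take the simplex $Q$ with vertices $0$, $-\mathbf e_1$, and $2\mathbf e_j-\mathbf e_{j+1}$ for $1\le j<r$. One of its facets is $\sum_j2^{j-1}u_j\le0$.

Here $m=r+1$, $\nu=2$ and $\varepsilon=1/(4TN^3)$. By (8), multiplying all data by $24r(r+1)/\varepsilon$ makes them integers of polynomial magnitude. This scales all stock coefficients by a common factor.

By (c), some facet has stock coefficients $\alpha_j=\bar\alpha+\lambda2^{j-1}$ with $\lambda>0$. Every stock direction is a ray of the hull. So the stock coefficients of a facet are nonnegative, and they are unique up to a positive factor. Hence $0\le\alpha_1<\dots<\alpha_r$, which gives the first claim.

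If the $\alpha_j$ are integers, then $\lambda=\alpha_2-\alpha_1\ge1$. It follows that $\alpha_r\ge\alpha_r-\alpha_1\ge2^{r-1}-1$. □

In particular, the failure observed by Constantino, Miller and Van Vyve cannot be repaired by convexifying any fixed number of stocks at a time.

## 7 Conclusions and Future Directions

In the lower bound model with general integer set-ups, the order of the set-up costs separates two very different situations. If they are nonnegative and non-increasing, mixing inequalities with one stock each give a tight linear program. If $L<C$ and they may increase once, the optimal faces already encode every rational polytope.

Theorem 13 concerns descriptions in the original variables. It does not exclude compact extended formulations, and it gives no lower bound on the number of rounds of mixing needed to derive a facet. Determining that number is a natural next question.

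Two other questions remain. The proof of Lemma 2 may move several batches into one period, so it does not cover binary set-ups with a finite capacity. We do not know whether a result like Theorem 4 holds in that case. Our construction also uses a number of weighted stocks that grows with the dimension of $Q$. An explicit description of the facets with only two stock variables may still be possible.
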